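# A Short Proof of the Rank Bounds for Genealogical Reconstruction on Random Recursive Trees

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Counathe's upper bounds for the descendant and Jordan orderings. In the affine attachment model with parameter $a>-1$, set $\gamma=1/(2+a)$. For $2\le i\le n$ and either ordering, the expected rank of the $i$-th vertex and the expected absolute error of that rank are at most $i+8i\,((n/i)^\gamma-1)/\gamma$. Under uniform attachment the bound is $i+8i\ln(n/i)$. The proof uses one induction and one martingale, and it removes a logarithmic factor from the original bounds.

## 1 Introduction

### 1.1 Overview and Motivation

A recursive tree grows by receiving one vertex at a time. If only its final shape is observed, the arrival times must be estimated, and a natural rule is to declare the most central vertices the oldest. Briend, Giraud, Lugosi and Sulem [2] studied this rule for the Jordan centrality under uniform and preferential attachment. They introduced the ordering by number of descendants as a proxy for it.

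Counathe [4] bounded the expected rank of each vertex $i\ge3$ in the affine model. His main result, Theorem 4.1, is recalled in Section 4.1. Its proof computes the law of a subtree size, estimates three products separately, derives two tail bounds, and balances them at a tuned threshold. The passage to the Jordan ordering then uses a theorem of Wagner and Durant [8] on the depth of the centroid.

For uniform attachment, sharper results are known. Coll Josifov, Devroye and Lugosi [3] showed that the expected Jordan rank of the root has order $\ln n$. Bäumler, Briend and Jorritsma [1, Theorem 1.5] proved that the Jordan rank of vertex $i$ exceeds $xi$ with probability $O(1/x)$. Their method also splits at a threshold, and uses negative association and a recursive splitting of the tree. Integrating their tail bound gives the order of our upper bound in the uniform case, so that order is not new there.

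Our proof compares two vertices $i<j$ **at the moment when $j$ arrives**. At that moment, each possible size of the subtree of $i$ has probability at most $(i/j)^{1-\gamma}$. The chances that $j$ later catches up, added over all these sizes, total at most $4$. Multiplying the two numbers bounds the probability that $j$ outranks $i$ by descendants, and the Jordan ordering costs only a further factor $2$. The argument needs no explicit distribution, threshold or centroid.

The ingredients have precedents. Viewing the comparison of two centralities as an urn race between two subtrees comes from Jog and Loh [7]. They prove an exponential catch-up estimate, which goes back to Galashin [6]. Our Lemma 2.2 is a weaker estimate, obtained from a classical Pólya urn martingale. Lemma 2.1 is a weak form of an estimate in [4], with a direct proof. The simplification comes from seeing that these weak forms suffice when they are applied at time $j$.

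The upper bounds follow from Lemmas 1.1, 2.1 and 2.2 and a few lines in Section 4.2. Section 4.3, on lower bounds, is not needed for them.

### 1.2 Notations

Vertices are named by their arrival times. The tree $T_2$ is the edge $\{1,2\}$, and vertex $1$ is the root. Fix $\gamma\in[0,1)$. Given $T_m$, vertex $m+1$ attaches to a vertex $v$ of degree $d_v$ with probability

$$\frac{\gamma d_v+1-2\gamma}{m-2\gamma}.$$

For $\gamma=1/(2+a)$ this is proportional to $d_v+a$, which is the affine attachment (AA) model with $a>-1$. The value $\gamma=1/2$ gives preferential attachment (PA), and $\gamma=0$ gives the uniform random recursive tree (URRT).

The *subtree* of $v$ consists of $v$ and its descendants, and $S_m(v)$ denotes its size in $T_m$. For $v\ge2$, let $e_v$ be the edge joining $v$ to its parent. The two components left by deleting an edge are its *sides*. Thus the subtree of $v$ is a side of $e_v$.

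For $x\ge1$, put

$$L_\gamma(x):=\int_1^x t^{\gamma-1}\,dt=\begin{cases}(x^\gamma-1)/\gamma,&\gamma>0,\\ \ln x,&\gamma=0.\end{cases}$$

### 1.3 Ordering Procedures

The *descendant ordering* $\hat\sigma'$ ranks the vertices of $T_n$ by decreasing $S_n(v)$. The *Jordan ordering* $\hat\sigma_J$ ranks them by increasing $\psi(v)$, where $\psi(v)$ is the size of the largest component of $T_n-v$. Unless stated otherwise, ties may be broken in any way.

Given $2\le i<j\le m$, let

$$B_m:=\text{the size, in }T_m,\text{ of the side of }e_i\text{ that does not contain }j.$$

This side is disjoint from the subtree of $j$. Indeed, that subtree is connected and contains neither end of $e_i$, since both ends arrived before $j$.

One deterministic observation covers both orderings.

**Lemma 1.1.** *Let $2\le i<j\le n$. If $\hat\sigma'$ or $\hat\sigma_J$ ranks $j$ before $i$, then $S_n(j)\ge B_n$.*

*Proof.* If $\hat\sigma'$ ranks $j$ before $i$, then $S_n(j)\ge S_n(i)$. So $j$ is not a descendant of $i$, and $B_n=S_n(i)$.

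For $\hat\sigma_J$, suppose that $S_n(j)<B_n$. The complement of the subtree of $j$ is a component of $T_n-j$, of size $n-S_n(j)>n-B_n$. It contains the side counted by $B_n$ and both ends of $e_i$, so its size also exceeds $B_n$. On the other hand, each component of $T_n-i$ lies in one side of $e_i$. Hence

$$\psi(j)>\max(B_n,\,n-B_n)\ge\psi(i),$$

and $j$ is ranked after $i$. □

## 2 Urn Preliminaries

The degrees in a side of size $b$ add up to $2b-1$. Summing the attachment probabilities over that side gives

$$\mathbb P(m+1\text{ joins a given side of size }b\mid T_m)=\frac{b-\gamma}{m-2\gamma}.\tag{1}$$

This is the only property of the model used for the upper bounds.

**Lemma 2.1.** *For $2\le i\le m$ and every $s$,*

$$\boxed{\mathbb P(S_m(i)=s)\le(i/m)^{1-\gamma}.}$$

*Proof.* Write $p_m(s)$ for this probability, which vanishes unless $1\le s\le m-1$. By (1), for $1\le s\le m$,

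$$p_{m+1}(s)=\frac{m-s-\gamma}{m-2\gamma}\,p_m(s)+\frac{s-1-\gamma}{m-2\gamma}\,p_m(s-1).$$

If $s=1$ or $s=m$, only one term is present, and its coefficient is $\frac{m-1-\gamma}{m-2\gamma}$. Otherwise both coefficients are positive and their sum is at most this number. So from time $m$ to time $m+1$, the maximum of $p_m$ is multiplied by at most

$$1-\frac{1-\gamma}{m-2\gamma}\le e^{-(1-\gamma)/m}\le\Big(\frac m{m+1}\Big)^{1-\gamma}.$$

The maximum equals $1$ at time $i$, and the product of these factors telescopes. □

**Lemma 2.2.** *There are numbers $q_s\ge0$ with $\sum_{s\ge1}q_s\le1$ such that, for $2\le i<j\le n$,*

$$\boxed{\mathbb P\big(S_n(j)\ge B_n\mid T_j\big)\le4\,q_{B_j}.}$$

*Proof.* For $m\ge j$, set

$$Y=S_m(j)-\gamma,\qquad Z=Y+B_m-\gamma,\qquad M_m=\frac{Y(Y+1)}{Z(Z+1)}>0.$$

If vertex $m+1$ joins neither of the two disjoint sides counted by $S_m(j)$ and $B_m$, then $M_{m+1}=M_m$. Given that it joins one of them, (1) shows that it joins the first with probability $Y/Z$. Since

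$$\frac YZ\cdot\frac{(Y+1)(Y+2)}{(Z+1)(Z+2)}+\frac{Z-Y}Z\cdot\frac{Y(Y+1)}{(Z+1)(Z+2)}=\frac{Y(Y+1)}{Z(Z+1)},$$

the sequence $(M_m)_{m\ge j}$ is a martingale. As $S_j(j)=1$, it starts at $M_j=q_{B_j}$, where

$$q_s:=\frac{(1-\gamma)(2-\gamma)}{(s+1-2\gamma)(s+2-2\gamma)}.$$

The sum of these numbers telescopes to $\sum_{s\ge1}q_s=1-\gamma/2\le1$.

If $S_n(j)\ge B_n$, then $Y\ge Z/2$ at time $n$, so $M_n\ge1/4$. Markov's inequality concludes the proof. □

## 3 Uniform Attachment Model

We first record what the general results give for the URRT.

**Proposition 3.1.** *Let $\gamma=0$, $3\le i\le n$ and $\hat\sigma\in\{\hat\sigma',\hat\sigma_J\}$. Both $\mathbb E[\hat\sigma(i)]$ and $\mathbb E|\hat\sigma(i)-i|$ are at most $i+8i\ln(n/i)$. If ties are broken uniformly at random, then $\mathbb E[\hat\sigma(i)]\ge\frac18\,i\ln(n/i)$.*

*Proof.* Take $\gamma=0$ in Theorem 4.1 and Proposition 4.2 below. □

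Since $1+8x\le5(1+x^2)$, this implies the URRT bounds $Ci\,(1+\ln^2(n/i))$ of [4], with $C=5$.

## 4 Affine Attachment Model

### 4.1 Context

For $\gamma>0$ and $3\le i\le n$, Theorem 4.1 of [4] states that

$$\mathbb E[\hat\sigma'(i)]\le i\left[1+\Big(\frac ni\Big)^\gamma+\frac{15}\gamma\Big(\Big(\frac ni\Big)^\gamma-1\Big)\Big(1+\Big(\ln\frac ni\Big)^{1-\gamma}\Big)\right].\tag{2}$$

With $D_n$ the distance from the root to the nearest centroid, Theorem 4.2 of [4] states that

$$\mathbb E|\hat\sigma_J(i)-i|\le\mathbb E[D_n]+C_\gamma\,n^\gamma i^{1-\gamma}\Big(1+\Big(\ln\frac ni\Big)^{1-\gamma}\Big).\tag{3}$$

We obtain both from a single statement.

### 4.2 Upper Bound

**Theorem 4.1.** *Let $\gamma\in[0,1)$ and $\hat\sigma\in\{\hat\sigma',\hat\sigma_J\}$, with ties broken in any way. For $2\le i<j\le n$,*

$$\mathbb P\big(\hat\sigma(j)<\hat\sigma(i)\big)\le8\,(i/j)^{1-\gamma}.\tag{4}$$

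*Consequently, for $2\le i\le n$,*

$$\boxed{\max\big\{\mathbb E[\hat\sigma(i)],\ \mathbb E|\hat\sigma(i)-i|\big\}\le i+8i\,L_\gamma(n/i).}\tag{5}$$

*Proof.* The size $B_j$ equals either $S_j(i)$ or $j-S_j(i)$. Lemma 2.1 therefore gives $\mathbb P(B_j=s)\le2(i/j)^{1-\gamma}$ for every $s$. By Lemmas 1.1 and 2.2,

$$\mathbb P\big(\hat\sigma(j)<\hat\sigma(i)\big)\le4\sum_{s\ge1}q_s\,\mathbb P(B_j=s)\le8\,(i/j)^{1-\gamma}.$$

Let $N_i$ be the number of vertices $j>i$ ranked before $i$. Then $1\le\hat\sigma(i)\le i+N_i$, so both $\hat\sigma(i)$ and $|\hat\sigma(i)-i|$ are at most $i+N_i$. Finally,

$$\mathbb E[N_i]\le8\sum_{j=i+1}^n(i/j)^{1-\gamma}\le8\int_i^n(i/t)^{1-\gamma}\,dt=8i\,L_\gamma(n/i).\qquad\square$$

**Remark (recovering the bounds of [4]).** For $\gamma>0$, the right side of (5) is

$$i\left[1+\frac8\gamma\Big(\Big(\frac ni\Big)^\gamma-1\Big)\right],$$

which is smaller than the right side of (2), term by term. It is also at most $(8/\gamma)\,n^\gamma i^{1-\gamma}$. This proves (3) with $C_\gamma=8/\gamma$, and shows that neither $\mathbb E[D_n]$ nor the logarithm is needed. In the PA model we obtain $16\sqrt{in}$. The range $-1<a<0$, discussed in a remark of [4], is included.

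**Remark (vertices between the root and the centroid).** The derivation of (3) in [4] applies the inequality $|\hat\sigma_J(i)-\hat\sigma'(i)|\le D_n$ to every vertex. This inequality can fail for vertices between the root and the centroid. If $T_n$ is the path $1,2,\dots,n$ with $n\ge16$, then $\hat\sigma'(3)=3$ and $\hat\sigma_J(3)\ge n-5$, whereas $D_n<n/2$. Lemma 1.1 covers such vertices, so the proof above also closes this gap.

### 4.3 Lower Bound

For $a\ge0$ and for the URRT, the estimate (4) has the correct order.

**Proposition 4.2.** *Let $\gamma\in[0,1/2]$ and $\hat\sigma\in\{\hat\sigma',\hat\sigma_J\}$, with ties broken uniformly at random. For $3\le i<j\le n$,*

$$\mathbb P\big(\hat\sigma(j)<\hat\sigma(i)\big)\ge\tfrac16\,(i/j)^{1-\gamma}.$$

*Consequently, $\mathbb E[\hat\sigma(i)]\ge\frac18\,i\,L_\gamma(n/i)$ for $3\le i\le n$.*

*Proof.* We use (1), then $2\gamma\le1$, then Bernoulli's inequality $1-(1-\gamma)x\ge(1-x)^{1-\gamma}$ on $[0,1]$. This gives

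$$\mathbb P(S_j(i)=1)=\prod_{m=i}^{j-1}\Big(1-\frac{1-\gamma}{m-2\gamma}\Big)\ge\prod_{m=i}^{j-1}\Big(1-\frac1{m-1}\Big)^{1-\gamma}=\Big(\frac{i-2}{j-2}\Big)^{1-\gamma}\ge\frac13\Big(\frac ij\Big)^{1-\gamma}.$$

On this event, $i$ and $j$ are both leaves of $T_j$. Their subtrees then grow by the same rule, so their rooted shapes at time $n$ are exchangeable given $T_j$. For $v\ge2$, both $S_n(v)$ and $\psi(v)$ are determined by $n$ and the rooted shape of the subtree of $v$. Hence $j$ is ranked before $i$ with conditional probability $1/2$, which proves the first claim.

For the second, sum over $j>i$. Since $j\ge4$, we have $j\le4t/3$ for $t\in[j-1,j]$, and so $\sum_{j=i+1}^n(i/j)^{1-\gamma}\ge\frac34\,i\,L_\gamma(n/i)$. □

Under these assumptions, if $3\le i\le n/2$, then $L_\gamma(n/i)\ge\ln2$. The expected rank therefore lies between $\frac18\,iL_\gamma(n/i)$ and $10\,iL_\gamma(n/i)$.

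For completeness, we end with the lower bound of [4] for arbitrary estimators (Theorems 3.2 and 4.3 there). The argument is not new. It is the label exchange of [2, 4], which rests on the shape exchangeability of Crane and Xu [5]. An estimator is *label-invariant* if relabelling the tree relabels its output accordingly, in distribution.

**Proposition 4.3 (from [4]).** *For $\gamma\in[0,1)$, any label-invariant estimator $\hat\sigma$, and $2\le j\le n/2$,*

$$\mathbb E|\hat\sigma(j)-j|+\mathbb E|\hat\sigma(2j)-2j|\ge j/6.$$

*Proof.* Let $A$ be the event that $j$ is a leaf of $T_{2j-1}$ and that the parent of $2j$ is smaller than $j$. By (1), the first condition has probability

$$\prod_{m=j}^{2j-2}\frac{m-1-\gamma}{m-2\gamma}\ge\frac{j-1-\gamma}{2j-2-2\gamma}=\frac12,$$

where we compared each denominator with the next numerator. When this condition holds, both $j$ and $j+1$ have parents in $\{1,\dots,j-1\}$, so the degrees in that set add up to at least $2j-2$. Vertex $2j$ then attaches to that set with probability at least $(j-1)/(2j-1)\ge1/3$. Thus $\mathbb P(A)\ge1/6$.

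On $A$, the vertices $j$ and $2j$ have parents smaller than $j$, and all their children are larger than $2j$. Exchanging the two labels therefore maps $A$ bijectively to itself. The exchange preserves probabilities, because a given recursive tree has probability

$$\prod_{v}\prod_{k=1}^{d_v-1}(\gamma k+1-2\gamma)\Big/\prod_{m=2}^{n-1}(m-2\gamma).$$

By label invariance, $\hat\sigma(j)$ and $\hat\sigma(2j)$ have the same law given $A$. The result follows from $|x-j|+|x-2j|\ge j$. □

For $n\ge4$, taking $j=2$ gives $\max_i\mathbb E|\hat\sigma(i)-i|/i\ge1/18$, which implies the maximal-risk bound in Theorem 3.2 of [4].
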